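\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}

\begin{document}

\title{Distortion-Power Tradeoffs in Dense Sensor Networks: An Elementary Proof for Gauss-Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ equally spaced sensors that take noiseless samples of a Gauss-Markov process on an interval. They share a power $P$ and reach a collector over a cooperative Gaussian multiple access channel with path-loss exponent $\alpha$ and equal gains to the collector. The channel is used once per realization of the process. Liu and Ulukus showed that, for $NP$ between $N^{1/(1+\alpha)}$ and $e^{N^{1/3}}$, the least mean squared error has order $1/\log(NP)$, and that separate source and channel coding attains this order. We give a short proof that uses neither eigenvalues nor multiterminal source coding theorems. The source code is explicit: a few sensors each send the last few bits of a quantized sample. The proof also removes the upper limit on the power, provided $1/N$ is added to the order. With a second scheme, which needs no cooperation or block coding but is not separation-based, we show that the least error has order $1/N+1/\log(e+NP)$ for all $N\ge2$ and $P>0$.
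\end{abstract}

\section{Introduction}
Inexpensive sensors can be placed so densely that neighboring devices read almost the same value. It is then natural to ask how accurately a collector can learn the sensed field, given the number of sensors $N$ and their total power $P$. We study this joint source-channel coding problem for a Gauss-Markov field on an interval and a Gaussian multiple access channel that allows cooperation and feedback.

Liu and Ulukus \cite{LU1} proved that the minimum expected distortion is $\Theta(1/\log(NP))$ when $N^{1/(1+\alpha)}\le NP\le e^{N^{1/3}}$, where $\alpha$ is the path-loss exponent, and that a separation-based scheme attains this order. Their lower bound applies reverse water-filling to the Karhunen-Lo\`eve eigenvalues. Their upper bound applies a multiterminal rate-distortion theorem to all $N$ samples, and then compares the eigenvalues of the sample covariance matrix with those of the process. Their later paper \cite{LU2} treats more processes, with bounded channel gains, by the same spectral method. We keep their two-part scheme and their view of the sensors as a single antenna array in the lower bound, but we need no spectral analysis.

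Kashyap, Lastras-Monta\~no, Xia and Liu \cite{KLXL} divided the interval into $m$ cells and kept one sensor active in each. They coded the active samples separately, which for a Gauss-Markov process costs order $m\log m$ bits at distortion of order $1/m$. We use the same cells and need fewer than $2m$ bits. Our sensors send residues of quantized samples, a standard device in distributed compression \cite{PKR,CPR}. We arrange the residues on a dyadic tree, as in Kolmogorov's chaining argument, so that decoding errors do not accumulate.

El Gamal \cite{EG} introduced the antenna sharing method used in \cite{LU1}, in which a sensor's neighbors decode its message and beamform it to the collector. We add one more hop. Beamforming through a hierarchy of clusters was studied, for a different network, by Merzakreeva, L\'ev\^eque and \"Ozg\"ur \cite{MLO}.

Bajwa, Sayeed and Nowak \cite{BSN} let the sensors in a small cell transmit coherently. Floor et al.\ \cite{Floor} superposed quantized values at different scales in one channel use. Our second scheme combines these two ideas with the residue code.

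We first prove lower bounds, then upper bounds, and compare them in Section~\ref{sec:comp}. The proof of the Liu-Ulukus theorem consists of Sections~\ref{sec:chanlow}, \ref{sec:source} and \ref{sec:sep}. Apart from basic properties of entropy, it quotes only Shannon's theorem for the single-user Gaussian channel. Sections~\ref{sec:samplow} and \ref{sec:oneshot} are needed only to determine the order of the distortion in the power regions left open in \cite{LU1}.

\section{System Model}
We use the model of \cite{LU1}, with codes defined as in \cite{LU2}. The process $S(t)$, $0\le t\le T_0$, is sampled by $N\ge2$ sensors at the points $t_i=(i-1)T_0/(N-1)$. The collector is node $0$. In each channel use, node $i$ sends $X_i$ and receives
\begin{align}
Y_i=\sum_{j\ne i}h_{ji}X_j+Z_i ,
\end{align}
where the $Z_i$ are standard Gaussian and independent of each other, across time, and of the source. Between sensors, $h_{ji}=|t_i-t_j|^{-\alpha/2}$ with $\alpha>0$. From each sensor to the collector, $h_{j0}=h>0$.

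A code of length $n$ handles $n$ independent copies of $S$ in $n$ channel uses. A node's input may depend on all of its own samples and on its earlier received signals. The collector may send feedback at any power. The sensors satisfy
\begin{align}
\frac1n\sum_{l=1}^n\sum_{i=1}^N E[X_{i,l}^2]\le P .
\end{align}
The collector forms an estimate $\hat S$ of each copy. The expected distortion is
\begin{align}
\frac1{T_0}\int_0^{T_0}E\big[(S(t)-\hat S(t))^2\big]\,dt ,
\end{align}
averaged over the copies, and $D^N$ is its infimum over all codes of all lengths.

A scheme is \emph{separation-based} if each sensor turns its own samples into a message, and the messages are delivered by a channel code that is reliable whatever their values.

We write $G=NP$ and $\|U\|_p=(E|U|^p)^{1/p}$. Logarithms are natural unless a base is shown. The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $T_0$, $h$, $\alpha$ and the parameters $\sigma,\eta$ below.

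\section{The Gauss-Markov Process}
The process $S$ is zero-mean Gaussian with autocorrelation $C(\tau)=\frac{\sigma^2}{2\eta}e^{-\eta|\tau|}$, where $\sigma,\eta>0$. We need two facts about it.

First, given the process up to $t$, the value $S(t+\tau)$ is Gaussian with mean $e^{-\eta\tau}S(t)$ and variance $\nu(\tau)=C(0)(1-e^{-2\eta\tau})$. Since $\nu$ is concave and $\nu(0)=0$,
\begin{align}
\nu(T_0/x)\ge\nu(T_0)/x,\qquad x\ge1. \label{eq:nu}
\end{align}
Second, $S(t)-S(s)$ is Gaussian with variance $2C(0)(1-e^{-\eta|t-s|})\le\sigma^2|t-s|$, so
\begin{align}
\|S(t)-S(s)\|_4\le 3^{1/4}\sigma|t-s|^{1/2}. \label{eq:inc}
\end{align}
The lower bounds rest on (\ref{eq:nu}) and the upper bounds on (\ref{eq:inc}).

\section{Lower Bounds on the Expected Distortion}
\subsection{The Limit Set by the Channel}\label{sec:chanlow}
We apply Shannon's entropy lower bound on a grid of points, and then slide the grid along the interval.

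\begin{Theo}\label{th:low}
For all $N\ge2$ and $P>0$,
\begin{align}
D^N\ge\frac{\nu(T_0)}{e\,\lceil\log(e+h^2NP)\rceil}.
\end{align}
\end{Theo}
\begin{IEEEproof}
Fix a code of length $n$. Let $m=\lceil\log(e+h^2G)\rceil$ and $u\in[0,T_0/m)$. Let $V\in\mathbb R^{nm}$ list the values of the $n$ copies at the points $u+jT_0/m$, $0\le j<m$. Let $D(u)$ be the mean squared error per coordinate of the collector's estimate of $V$. Write $Y$ for the collector's received sequence and $H$ for differential entropy. The chain rule and the maximum entropy property of the Gaussian distribution give, respectively,
\begin{align*}
H(V)&\ge\tfrac{nm}2\log\big(2\pi e\,\nu(T_0/m)\big),\\
H(V|Y)&\le\tfrac{nm}2\log\big(2\pi e\,D(u)\big).
\end{align*}
The noise $Z_{0,l}$ is independent of $V$, of the past outputs and of the current inputs, even with feedback. By the Cauchy-Schwarz inequality, $E[Y_{0,l}^2]\le1+h^2N\sum_{i=1}^N E[X_{i,l}^2]$. Hence, by concavity of the logarithm,
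\begin{align*}
I(V;Y)\le\sum_{l=1}^n\big(H(Y_{0,l})-H(Z_{0,l})\big)\le\tfrac n2\log(1+h^2G).
\end{align*}
These three inequalities and (\ref{eq:nu}) yield
\begin{align*}
D(u)\ge\nu(T_0/m)\,(1+h^2G)^{-1/m}\ge\frac{\nu(T_0)}{em}.
\end{align*}
The distortion of the code is the average of $D(u)$ over $u$.
\end{IEEEproof}

\subsection{The Limit Set by Sampling}\label{sec:samplow}
The next bound appears, up to its constant, in \cite{LU1}. It improves the order in Theorem~\ref{th:low} only at very large powers.

\begin{Theo}\label{th:samp}
For all $N\ge2$ and $P>0$, $D^N\ge\nu(T_0)/(16N)$.
\end{Theo}
\begin{IEEEproof}
The collector can do no better than if it knew all the samples. For $t_i<t<t_{i+1}$, the Markov property and the Gaussian Bayes formula show that the conditional variance of $S(t)$ given the samples is
\begin{align*}
\left(\frac1{\nu(t-t_i)}+\frac{e^{-2\eta(t_{i+1}-t)}}{\nu(t_{i+1}-t)}\right)^{-1}.
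\end{align*}
By (\ref{eq:nu}), this is at least $\nu(T_0)/(8N)$ on the middle half of each gap.
\end{IEEEproof}

\section{Upper Bounds on the Expected Distortion}
\subsection{A Source Code of Residues}\label{sec:source}
Let $m\le N-1$ be a power of two. For $1\le j\le m$, the cell $I_j=((j-1)T_0/m,\,jT_0/m]$ contains at least $\lfloor(N-1)/m\rfloor\ge1$ sensors. Choose any one of them and call its position $s_j$. Let $2^{r_j}$ be the largest power of two dividing $j$. The chosen sensor computes
\begin{align}
q_j=\lfloor\sqrt m\,S(s_j)\rfloor,\qquad b_j=q_j\bmod 4^{r_j}. \label{eq:code}
\end{align}
The residue $b_j$ occupies $2r_j$ bits, so the total number of bits is
\begin{align}
2\sum_{j=1}^m r_j=2\Big(\frac m2+\frac m4+\dots+1\Big)=2(m-1). \label{eq:bits}
\end{align}

\begin{Lem}\label{lem:source}
There is a decoder with the following property. If its input differs from $(b_1,\dots,b_m)$ with probability at most $p$, then its expected distortion is $O(1/m+m^4\sqrt p)$.
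\end{Lem}
\begin{IEEEproof}
Call $j^+=j+2^{r_j}$ the parent of $j$. If $j<m$, then $j^+\le m$ and $r_{j^+}>r_j$. The parent of $m$ is $2m$, and we set $q_{2m}=\hat q_{2m}=0$.

For $j=m,m-1,\dots,1$, the decoder takes $\hat q_j$ to be the integer nearest to $\hat q_{j^+}$ that has the received residue modulo $4^{r_j}$, breaking ties downward. It outputs $\hat S(t)=\hat q_j/\sqrt m$ on $I_j$. Put $\delta_j=q_j-q_{j^+}$ and $\hat\delta_j=\hat q_j-\hat q_{j^+}$. Then
\begin{align}
|\hat\delta_j|\le\tfrac12 4^{r_j},\qquad \|\delta_j\|_4=O(2^{r_j/2}). \label{eq:steps}
\end{align}
The first bound holds for any input. For $j<m$, the second follows from (\ref{eq:inc}), since $|s_j-s_{j^+}|\le(2^{r_j}+1)T_0/m$. For $j=m$, it holds because $\delta_m=q_m$ and $2^{r_m}=m$.

Suppose first that the decoder is given the true residues. Fix $j$, and let $\Pi=\{j,j^+,j^{++},\dots,m\}$. The exponents $r_i$ increase strictly along $\Pi$. So, by (\ref{eq:steps}),
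\begin{align*}
W=2\sum_{i\in\Pi}2^{-r_i}|\delta_i|\quad\text{satisfies}\quad\|W\|_4=O(1).
\end{align*}
Every $i\in\Pi$ has $|\delta_i|\le\frac12 2^{r_i}W$. If $2^{r_i}>W$, this gives $|\delta_i|<\frac12 4^{r_i}$, so $q_i$ is decoded correctly whenever its parent is. These indices form a final segment of $\Pi$. By induction from $2m$, all of them are decoded correctly and have $\hat\delta_i=\delta_i$. Every other $i\in\Pi$ has $|\hat\delta_i|\le\frac12 4^{r_i}\le\frac12 2^{r_i}W$. Therefore
\begin{align*}
|q_j-\hat q_j|\le\sum_{i\in\Pi}|\delta_i-\hat\delta_i|\le\sum_{i\in\Pi:\,2^{r_i}\le W}2^{r_i}W\le2W^2 .
\end{align*}
Thus $\|q_j-\hat q_j\|_2=O(1)$, and for $t\in I_j$,
\begin{align*}
\|S(t)-\hat S(t)\|_2&\le\|S(t)-S(s_j)\|_2+\frac{1+\|q_j-\hat q_j\|_2}{\sqrt m}\\
&=O(m^{-1/2}).
\end{align*}

For an arbitrary input, summing the first bound in (\ref{eq:steps}) over $\Pi$ gives $|\hat S(t)|\le m^2$. By the Cauchy-Schwarz inequality, the event of a wrong input then adds $O(m^4\sqrt p)$ to the distortion.
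\end{IEEEproof}

\subsection{A Separation-Based Scheme}\label{sec:sep}
We use Shannon's theorem \cite{CT} in the following form. Let $R<\frac12\log_2(1+\rho)$. There are codes of rate at least $R$ bits, with average power at most $1$ in every codeword, whose maximal error probability on the channel $y=\sqrt\rho\,x+z$ tends to zero with the length. Here $z$ is standard Gaussian and decoding is by nearest neighbor. The decoding regions are convex, so the same codes work on $y=ax+z$ for every known $a\ge\sqrt\rho$.

\begin{Lem}\label{lem:chan}
Suppose that $G\ge N^{1/(1+\alpha)}$, and let
\begin{align*}
\epsilon=\frac{\alpha^2}{1+\alpha+\alpha^2},\qquad \rho=\min\big(h^2,(2T_0)^{-\alpha}\big)\,G^{\epsilon}.
\end{align*}
Then the sensors can send messages to the collector at any rates whose sum is less than $\frac16\log_2(1+\rho)$ bits per channel use, with maximal error probability tending to zero as $n\to\infty$.
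\end{Lem}
\begin{IEEEproof}
Divide the block among the messages in proportion to their rates, and split each share into three equal slots. It suffices to move one message to the collector in three hops, each with signal-to-noise ratio at least $\rho$.

Put $x_1=G^{1-\epsilon}\ge1$ and $x_{l+1}=G^{1-\epsilon}x_l^{\alpha}$ for $l=1,2$. Then $x_1\le x_2\le x_3=G^{1+\alpha}$, and $x_3\ge N$. Let $k_l=\lceil N/x_l\rceil$, so that $1=k_3\le k_2\le k_1\le N$. Choose sets $A_3\subseteq A_2\subseteq A_1$ of consecutive sensors with $|A_l|=k_l$, where $A_3$ consists of the sender. The message travels along
\begin{align*}
A_3\to A_2\to A_1\to\text{collector}.
\end{align*}
When $A_l$ transmits, each member sends $\sqrt{P/k_l}$ times the codeword of the message that it holds or has decoded. The power constraint therefore holds even after a decoding error.

Assume that no error has occurred so far, so that the signals add coherently. The diameter of $A_l$ is $(k_l-1)T_0/(N-1)\le2T_0/x_l$. Hence, for $l=2,1$, each sensor in $A_l\setminus A_{l+1}$ hears $A_{l+1}$ with signal-to-noise ratio at least
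\begin{align*}
k_{l+1}P\Big(\frac{x_l}{2T_0}\Big)^{\alpha}\ge\frac{G\,x_l^\alpha}{(2T_0)^{\alpha}x_{l+1}}=\frac{G^\epsilon}{(2T_0)^{\alpha}}\ge\rho .
\end{align*}
The collector hears $A_1$ with ratio $h^2k_1P\ge h^2G^\epsilon\ge\rho$. The number of decoding operations does not grow with $n$, so a union bound completes the proof.
\end{IEEEproof}

\begin{Theo}\label{th:sep}
If $NP\ge N^{1/(1+\alpha)}$, then a separation-based scheme achieves expected distortion $O(1/N+1/\log(e+NP))$.
\end{Theo}
\begin{IEEEproof}
Let $m$ be the largest power of two not exceeding $\min(N-1,\frac1{12}\log_2(1+\rho))$. If there is none, then $G$ is bounded by a constant and $\hat S=0$ suffices. Otherwise, apply (\ref{eq:code}) to each of the $n$ copies. By (\ref{eq:bits}), the sum rate is $2(m-1)<\frac16\log_2(1+\rho)$. Lemma~\ref{lem:chan} delivers the residues with error probability $p\to0$ as $n\to\infty$. For large $n$, Lemma~\ref{lem:source} gives distortion $O(1/m)=O(1/N+1/\log(e+G))$.
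\end{IEEEproof}

Theorems~\ref{th:low} and \ref{th:sep} together prove the theorem of Liu and Ulukus; see Section~\ref{sec:comp}.

\subsection{A Scheme Without Cooperation}\label{sec:oneshot}
Sensors that are very close together almost always compute the same residue. They can therefore beamform it without exchanging anything, and this works at every power.

\begin{Theo}\label{th:one}
For all $N\ge2$ and $P>0$, there is a code of length $n=1$ with expected distortion $O(1/N+1/\log(e+NP))$. In this code, $X_i$ depends only on $S(t_i)$, and $X_i^2\le P/N$.
\end{Theo}
\begin{IEEEproof}
Let $m$ be the largest power of two not exceeding $\min(N-1,\frac1{24}\log G)$. If there is none, take $\hat S=0$. Let $k=\lceil NG^{-1/4}\rceil$. Every cell contains at least $k$ sensors. This is clear if $k=1$, and otherwise $k\le4(N-1)G^{-1/4}\le(N-1)/m$, because $G^{1/4}\ge e^{6m}\ge4m$. Let $K_j$ be a set of $k$ consecutive sensors in $I_j$, and let $s_j$ be the position of the first. The diameter of $K_j$ is at most $2T_0G^{-1/4}$.

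Put $w_j=4^{r_1+\dots+r_{j-1}}$. The residues in (\ref{eq:code}) are the mixed-radix digits of the integer $J=\sum_jw_jb_j$. Sensor $i\in K_j$ computes $b_{j,i}=\lfloor\sqrt m\,S(t_i)\rfloor\bmod4^{r_j}$ and sends
\begin{align*}
X_i=\sqrt{P/N}\;4^{-m}w_jb_{j,i}.
\end{align*}
The other sensors are silent. By (\ref{eq:bits}), $0\le w_jb_{j,i}<4^m$, so $X_i^2\le P/N$. The collector rescales $Y_0$ to
\begin{align*}
Y'=\sum_{j=1}^m\frac1k\sum_{i\in K_j}w_jb_{j,i}+\frac{4^mZ_0}{hk\sqrt{P/N}} .
\end{align*}
It rounds $Y'$ to the nearest integer and passes the $m$ digits to the decoder of Lemma~\ref{lem:source}. The digits are correct if $|Y'-J|<\frac12$. Since $k\sqrt{P/N}\ge G^{1/4}$, Markov's inequality bounds the error probability by
\begin{align}
p\le2\cdot4^m\Big(m\max_{j,\,i\in K_j}\Pr(b_{j,i}\ne b_j)+h^{-1}G^{-1/4}\Big). \label{eq:p}
\end{align}

Let $U=\sqrt m\,S(s_j)$, $U'=\sqrt m\,S(t_i)$ and $\lambda=G^{-1/12}$. If $b_{j,i}\ne b_j$, then either $|U-U'|>\lambda$, or $U$ lies within $\lambda$ of an integer. By Chebyshev's inequality, the first event has probability $O(mG^{-1/4}/\lambda^2)=O(m\lambda)$. The density $f$ of $U$ is unimodal, so $\sum_{z\in\mathbb Z}f(x+z)\le1+2\max f=O(1)$ for all $x$. Integrating over $|x|\le\lambda$ shows that the second event has probability $O(\lambda)$.

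Since $G^{-1/4}\le\lambda\le e^{-2m}$, (\ref{eq:p}) gives $p=O(m^2(2/e)^{2m})$. Thus $m^4\sqrt p=O(1/m)$, and Lemma~\ref{lem:source} gives distortion $O(1/m)=O(1/N+1/\log(e+G))$.
\end{IEEEproof}

\section{Comparison of the Lower and Upper Bounds}\label{sec:comp}
The first part of the next theorem is the main result of \cite{LU1}, and the second part extends it.

\begin{Theo}\label{th:main}
Consider the Gauss-Markov process in the model of Section~II, with $N\ge2$ and any $\alpha>0$.

(a) If $N^{1/(1+\alpha)}\le NP\le e^{N^{1/3}}$, then
\begin{align}
D^N=\Theta\big(1/\log(NP)\big),
\end{align}
and a separation-based scheme attains this order. If $NP\le1$, then $D^N=\Theta(1)$.

(b) For every $P>0$,
\begin{align}
D^N=\Theta\left(\frac1N+\frac1{\log(e+NP)}\right). \label{eq:all}
\end{align}
This order is attained in one channel use without cooperation or feedback. If $NP\ge N^{1/(1+\alpha)}$, it is also attained by a separation-based scheme.
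\end{Theo}
\begin{IEEEproof}
In the first range of (a), $\log(e+NP)=\Theta(\log(NP))$ and $1/N\le1/\log(NP)$, so Theorems~\ref{th:low} and \ref{th:sep} match. For $NP\le1$, use Theorem~\ref{th:low} and $\hat S=0$. Part (b) combines Theorems~\ref{th:low}--\ref{th:one}.
\end{IEEEproof}

We now go through the power regions named in \cite{LU1}. In the \emph{very large} region, $NP\ge e^N$, the distortion has order $1/N$. In the \emph{large} region, $e^{N^{1/3}}\le NP\le e^N$, it has order $1/\log(NP)$. Separation is order-optimal in both. The upper bound of \cite{LU1} does not apply there, because its eigenvalue comparison is not uniform.

The \emph{medium} region is that of part (a). It includes constant total power and constant power per sensor, for which the distortion has order $1/\log N$. The third hop in Lemma~\ref{lem:chan} is what covers the lower edge of this region. For example, at $P=N^{-\alpha/(1+\alpha)}\log N$, the coefficient $\beta$ in the achievable rate $\beta\log(NP)$ of \cite[Theorem 2]{LU1} evaluates to zero.

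In the \emph{small} region, $1<NP<N^{1/(1+\alpha)}$, Liu and Ulukus asked whether their lower bound can be achieved. By (\ref{eq:all}) it can, up to a constant factor. In particular, $D^N\to0$ as $N\to\infty$ exactly when $NP\to\infty$. We make no claim about separation in this region. In the \emph{very small} region, $NP\le1$, silence is order-optimal.

The corresponding question is also left open in \cite{LU2}. There, each sensor has power $P/N$, and all gains lie between fixed positive constants $h_{\min}$ and $h_{\max}$. For the Gauss-Markov process, (\ref{eq:all}) holds in that model too, with constants depending on these bounds. Indeed, the lower bounds apply with $h=h_{\max}$, and Theorem~\ref{th:one} applies with $h=h_{\min}$ once sensor $i$ multiplies its input by $h_{\min}/h_{i0}$.

\section{Conclusion}
The Liu-Ulukus law for Gauss-Markov processes follows from three short arguments: an entropy bound on a sliding grid, a residue code with distortion $O(1/m)$ and fewer than $2m$ bits, and a three-hop relay. Sending the same residues in a single channel use determines the order of the distortion at every power. We have not treated general Gaussian processes, and we have not tried to optimize the constants.

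\end{document}
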